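# Zeroth-Order Optimization Below the Gradient Descent Rate: Optimal Convergence under a Hessian Trace Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box prompt tuning minimizes a loss from batches of function values. Zhan et al. (2024) explain its speed by an effective dimension $D_e=\tau/L$, where $\tau$ bounds the trace of the Hessian and $L$ is the Lipschitz constant of the gradient. Under the Polyak–Łojasiewicz (PL) inequality with constant $\mu$, their bound for $n$ directions per iteration is $1+(D_e+1)/n$ times the gradient descent bound. We show that the gradient descent bound is not a barrier. A method that keeps the best of $n+1$ Gaussian samples needs only

$$O\Big(\Big(1+\frac{\tau}{\mu\log(n+1)}\Big)\log\frac1\epsilon\Big)$$

iterations, and it does not need a Lipschitz gradient. We also prove matching lower bounds for all randomized algorithms. For batch sizes up to exponential in $\tau/\mu$, the optimal number of rounds of $n$ evaluations is

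$$\Theta\Big(\min\Big\{1+\frac{D_e}{n},\ \frac{D_e}{\log(n+1)}\Big\}\frac L\mu\log\frac1\epsilon\Big).$$

## 1 Introduction

When a language model is available only through an inference API, a soft prompt must be tuned from loss values (Sun et al., 2022). Classical guarantees for this kind of problem grow linearly with the dimension $d$ (Nesterov and Spokoiny, 2017), and soft prompts have tens of thousands of coordinates. Zeroth-order methods nevertheless tune them well.

Zhan et al. (2024) attribute this to a small Hessian trace. Their Theorem 4.3 states that zeroth-order gradient descent with $n$ directions reaches accuracy $\epsilon$ on a PL function in

$$O\Big(\Big(1+\frac{D_e+1}{n}\Big)\frac L\mu\log\frac1\epsilon\Big)\tag{1}$$

iterations. Malladi et al. (2023) obtained a bound of this form from a matrix that dominates the Hessian. Akiyama (2026) recently proved the rate $O((H/\mu)\log(1/\epsilon))$ for $n=1$ from a pointwise bound $H$ on the nuclear norm of the Hessian. These analyses treat the method as an approximation of gradient descent. Their assumptions force the gradient to be Lipschitz, and none of their bounds is smaller than $(L/\mu)\log(1/\epsilon)$. That is the optimal rate of deterministic first-order methods on smooth PL functions (Yue et al., 2023a).

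We use the two main assumptions differently. Along a Brownian path, the trace bound limits the upward drift of the loss, and the PL inequality forces the loss to fluctuate. Together they make Gaussian sampling at least as effective as it is on the function $\|y\|^2$ in dimension $\lceil\tau/\mu\rceil$. A method can profit from these fluctuations without estimating a gradient.

The paper makes three contributions.

- **Weaker Assumptions**: We give a method, Zeroth-Order Selection (ZOS), that converges linearly on every $C^2$ PL function whose Hessian trace is bounded above. No bound on individual eigenvalues is assumed. The only problem parameter it uses is $\tau$.

- **Faster Convergence**: ZOS replaces the factor $1+(D_e+1)/n$ in (1) by $D_e/\log(n+1)$. When $D_e\ll\log(n+1)$, this improves on both (1) and the gradient descent bound. The gain is of order $\log(n+1)/D_e$, which is unbounded.

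- **Optimality**: The better of the two factors cannot be improved by any randomized algorithm. The upper and lower bounds agree up to universal constants.

## 2 Problem Formulation

We describe the oracle model, recall the standard gradient estimator, and state our algorithm.

### 2.1 Prompt Tuning

A soft prompt is a vector $x\in\mathbb R^d$, and $f(x)$ is its loss on a fixed training set. Throughout, $f$ is twice continuously differentiable and $f^*=\inf f$ is finite. A point is $\epsilon$-optimal if $f(x)-f^*\le\epsilon$.

In one *round*, an algorithm submits at most $n$ points and receives their exact values. The points may depend on all earlier answers and on random bits. The number of rounds measures the waiting time when $n$ API calls can run in parallel.

### 2.2 Zeroth-Order Optimization Methods

**Definition 2.1** (ZO-GD). With independent $z_i\sim\mathcal N(0,I_d)$, a learning rate $\eta$ and a radius $\rho$, zeroth-order gradient descent makes the update

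$$x_{t+1}=x_t-\frac\eta n\sum_{i=1}^n\frac{f(x_t+\rho z_i)-f(x_t-\rho z_i)}{2\rho}\,z_i .$$

As $n\to\infty$ and $\rho\to0$, this becomes gradient descent, so larger batches eventually stop helping.

### 2.3 ZOS: Zeroth-Order Selection

ZOS is an elitist evolution strategy with a modified success rule. It moves to the best sampled point. It doubles its sampling variance when the observed values change by much more than the drift that the trace bound allows. Part of this test uses one extra sample $y_0$ with a random variance, which detects that the variance is too small even when $f$ is very irregular.

**Algorithm 1** ZOS: Zeroth-Order Selection.

> **Input:** loss $f$, initial point $x_0$, initial variance $s_0>0$, batch size $n$, trace bound $\tau>0$
>
> **for** $t=0,1,2,\dots$ **do**
> 1. Sample $z_0,\dots,z_n\sim\mathcal N(0,I_d)$ and $U\sim\mathrm{Unif}[0,1]$ independently.
> 2. Evaluate $f$ at $y_0=x_t+\sqrt{Us_t}\,z_0$ and at $y_i=x_t+\sqrt{s_t}\,z_i$ for $1\le i\le n$.
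> 3. Let $x_{t+1}$ be a point of smallest loss among $x_t,y_0,\dots,y_n$.
> 4. Declare a *success* if $\min_{i\ge1}f(y_i)<f(x_t)-8\tau s_t$ or $|f(y_0)-f(x_t)|>8\tau s_t$.
> 5. Set $s_{t+1}=2s_t$ after a success and $s_{t+1}=s_t/2$ otherwise.
>
> **end for**

An iteration costs $n+1$ evaluations, against $2n$ for ZO-GD. Either fits in two rounds.

## 3 Discussion

We now determine how the effective dimension and the batch size govern the convergence order.

### 3.1 Effective Dimension

**Definition 3.1** (Effective Dimension; Zhan et al., 2024). A number $\tau>0$ is a *trace bound* for $f$ if $\operatorname{tr}\nabla^2f(x)\le\tau$ for all $x$. If $\nabla f$ is also $L$-Lipschitz, the corresponding effective dimension is $D_e=\tau/L$.

**Definition 3.2** (PL Inequality; Polyak, 1963). The function $f$ is $\mu$-PL if $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.

The trace is signed, so $D_e$ can be far below one. For example, on $\mathbb R^3$ take

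$$f(x)=\tfrac12\|x\|^2+\tfrac{b^2}{10}\big(\|x-e_1\|^2+b^2\big)^{-1/2}$$

with $b>0$ small. The second term is superharmonic, so $\tau=3$ is a trace bound. On the ball $\|x\|\le1/2$, which contains the minimizer, $f$ is $1/2$-strongly convex. Outside it, $\|\nabla f(x)\|\ge0.8\|x\|$ and $0\le f(x)\le\|x\|^2$. Hence $f$ is $1/4$-PL. Yet its Hessian has eigenvalues of both signs and of order $1/b$, so $D_e=O(b)$. For fixed $n$, the bound (1) diverges as $b\to0$, while the next bound does not depend on $b$.

### 3.2 Convergence Order Determined by the Hessian Trace

Write $M(u)=\max\{u,1/u\}$ for $u>0$.

**Theorem 3.3** (Convergence). *Let $f\in C^2(\mathbb R^d)$ be $\mu$-PL with trace bound $\tau$, and let $g_0=f(x_0)-f^*>0$. Put*

$$m=\lceil\tau/\mu\rceil,\qquad\gamma=2^{-18}\min\Big\{1,\frac{\log(n+1)}m\Big\}.$$

*For every $n\ge1$, $s_0>0$ and $t\ge0$, ZOS satisfies*

$$\mathbb E[f(x_t)]-f^*\le2\,M(\tau s_0/g_0)^{\gamma}\,\Big(1-\frac\gamma4\Big)^t g_0.\tag{2}$$

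*In particular, if $\Delta\ge g_0$, $s_0=\Delta/\tau$ and $\epsilon\le\Delta/2$, the expected error is at most $\epsilon$ after*

$$O\Big(\Big(1+\frac{\tau}{\mu\log(n+1)}\Big)\log\frac\Delta\epsilon\Big)\tag{3}$$

*iterations.*

The proof is in Appendix A.1. By (2), a poor choice of $s_0$ costs at most $4|\log(\tau s_0/g_0)|$ extra iterations, up to rounding.

If $\nabla f$ is $L$-Lipschitz and $\log(n+1)\le\tau/\mu$, then (3) reads

$$O\Big(\frac{D_e}{\log(n+1)}\cdot\frac L\mu\log\frac\Delta\epsilon\Big).$$

The gain does not require cancellation among eigenvalues. Suppose the nuclear norm of the Hessian is $O(L)$. Then every batch size $n\le e^{L/\mu}$ saves a factor of order $\log(n+1)$ over (1), whatever the dimension.

### 3.3 Optimality of the Convergence Order

Let $\mathcal F$ be the class of $C^2$ functions, in any dimension, that are $\mu$-PL, have an $L$-Lipschitz gradient and trace bound $\tau$, and satisfy $f(0)-f^*\le\Delta$. Let $R_n$ be the least number of rounds within which some randomized algorithm queries an $\epsilon$-optimal point with probability at least $2/3$ on every $f\in\mathcal F$. The algorithm may know $d$ and all parameters of the class. Allowing an unqueried output changes $R_n$ by at most one.

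Define $R_n^{\rm loc}$ in the same way for a *local oracle*. This oracle returns the germ of $f$ at each query point, and thus every derivative that exists there.

**Theorem 3.4** (Optimal Number of Rounds). *There is a universal constant $C_0$ with the following property. If $n\ge1$, $L/\mu\ge C_0$, $\tau/\mu\ge C_0\log(n+1)$ and $\epsilon\le\Delta/C_0$, then*

$$R_n=\Theta\Big(\min\Big\{1+\frac{D_e}n,\ \frac{D_e}{\log(n+1)}\Big\}\frac L\mu\log\frac\Delta\epsilon\Big),\tag{4}$$

$$R_n^{\rm loc}=\Theta\Big(\min\Big\{1,\ \frac{D_e}{\log(n+1)}\Big\}\frac L\mu\log\frac\Delta\epsilon\Big).\tag{5}$$

*The lower bounds hold already for $C^\infty$ functions with $f^*=0$ and $-\Lambda\preceq\nabla^2f\preceq\Lambda$, where $\Lambda\preceq LI$ is a known diagonal matrix of trace at most $\tau$.*

The proof is in Appendices A.2 to A.4. By the last assertion, (4) and (5) remain true if the trace bound is strengthened to a nuclear norm bound or to a fixed dominating matrix. Table 1 shows the three regimes.

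| Batch size | $R_n/\log(\Delta/\epsilon)$ | Optimal method | Gain from derivatives |
|---|---|---|---|
| $n\le D_e$ | $\tau/(\mu n)$ | ZO-GD | $D_e/n$ |
| $\log(n+1)\le D_e\le n$ | $L/\mu$ | ZO-GD | constant |
| $D_e\le\log(n+1)$ | $\tau/(\mu\log(n+1))$ | ZOS | constant |

Table 1: Optimal number of rounds, up to universal constants, in the range of Theorem 3.4.

Thus the order in (1) is optimal exactly when $D_e\gtrsim\log(n+1)$. Taking $L$ large in (5) also shows that (3) is optimal, in this range of $n$, when no Lipschitz constant is assumed.

The main difficulty in the lower bound is to hide a long sequence of directions while keeping the trace small. A usual chain construction spends curvature on every link, so its trace grows with its length. We place the links on a binary tree and reuse the same coordinates for all subtrees of a given height and side. Each finished subtree is recorded in coordinates of lower curvature, and the total trace becomes a convergent series.

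## 4 Related Work

Several works replace the dimension by a spectral quantity. Yue et al. (2023b) treat quadratics, and functions with a Lipschitz Hessian at an additional cost linear in $d$. Malladi et al. (2023), Zhan et al. (2024) and Akiyama (2026) give the PL rates discussed above and are the closest works to ours. Peng et al. (2026) determine the sequential randomized complexity of finding stationary points of smooth functions whose positive curvature has bounded trace. These results all assume or imply a Lipschitz gradient.

Success-based step size control goes back to Rechenberg (1973), and the logarithmic gain from $n$ offspring on the function $\|y\|^2$ is classical (Beyer, 2001). Morinaga et al. (2021) prove a trace-dependent rate for the (1+1) evolution strategy on convex quadratics. He (2026) proves the rate $O((dL/\mu)\log(1/\epsilon))$ on smooth PL functions, and also uses an alternative between progress and correction of the step size. Our potential is a multiplicative version of the one of Akimoto et al. (2018). Lemma A.1 is a convex comparison of diffusions in the spirit of Hajek (1985). The new step is to obtain this comparison from the PL inequality and a trace bound, and to control the step size from these two assumptions alone.

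Yue et al. (2023a) prove the lower bound $\Omega((L/\mu)\log(1/\epsilon))$ for deterministic first-order methods, without a trace constraint. We borrow their use of geometrically shrinking stages. Gated chains with random hidden directions follow Carmon et al. (2020), and the parallel local oracle model follows Diakonikolas and Guzmán (2019). Our tree construction makes such a chain compatible with a small trace. The term $D_e/n$ in (4) comes from a standard rotation invariance argument. Related exact-value lower bounds appear in Peng et al. (2026) and, for convex functions, in Dorn et al. (2026).

## 5 Conclusion

An upper bound on the Hessian trace and the PL inequality suffice for dimension-free linear convergence from function values. Selecting the best sample gains a factor $\log(n+1)$ from a batch of size $n$, and this gain continues after gradient estimation has saturated. Together, selection and gradient estimation attain the optimal number of rounds.

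## Limitations

The results concern exact function values and global assumptions, so minibatch noise is not covered. The constants are not optimized, and we report no experiments. ZOS improves on (1) only when $D_e$ is small compared with $\log(n+1)$. For larger $D_e$, our contribution is the proof that the order in (1) cannot be improved.

## Ethics Statement

This work is mathematical and uses no data or human subjects.

## A Appendix

### A.1 Proof of Theorem 3.3

Set $h=2m(f-f^*)/\tau$. Since $m\mu\ge\tau$, the assumptions give

$$h\ge0,\qquad\operatorname{tr}\nabla^2h\le2m,\qquad\|\nabla h\|^2\ge4h.\tag{6}$$

The last two relations are equalities for $\|y\|^2$ on $\mathbb R^m$. Let $B_t$ be a standard Brownian motion in $\mathbb R^d$. By Itô's formula, $h(x+B_t)-mt$ is a local supermartingale. It is bounded below on bounded time intervals, so Fatou's lemma gives

$$\mathbb E\,h(x+B_t)\le h(x)+mt.\tag{7}$$

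**Lemma A.1** (Comparison). *Let $\varphi:[0,\infty)\to\mathbb R$ be bounded, continuous, convex and nonincreasing. For $s>0$ and $\zeta\sim\mathcal N(0,I_m)$,*

$$\mathbb E\,\varphi(h(x+B_s))\ge\mathbb E\,\varphi\big(\|\sqrt{h(x)}\,e_1+\sqrt s\,\zeta\|^2\big).$$

Proof: Let $\Phi(v,s)=\mathbb E\varphi(\|\sqrt v\,e_1+\sqrt s\,\zeta\|^2)$. This function is bounded and continuous on $[0,\infty)^2$. For $s>0$, the Poisson mixture formula for the noncentral chi-square law gives

$$\Phi(v,s)=\sum_{j\ge0}e^{-v/(2s)}\frac{(v/(2s))^j}{j!}\,c_j(s),\qquad c_j(s)=\mathbb E\varphi(s\chi^2_{m+2j}).$$

In particular, $\Phi$ is smooth for $v\ge0$ and $s>0$.

The sequence $c_j$ is nonincreasing. It is also convex: increasing $j$ adds independent copies of $s\chi_2^2$, and

$$\varphi(X+Y+Y')-\varphi(X+Y)-\varphi(X+Y')+\varphi(X)\ge0\qquad(X,Y,Y'\ge0).$$

Differentiation in $v$ replaces $c_j$ by $(c_{j+1}-c_j)/(2s)$. Hence $\Phi_v\le0$ and $\Phi_{vv}\ge0$.

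The function $\Phi(\|y\|^2,s)$ solves the heat equation on $\mathbb R^m$, so $\Phi_s=m\Phi_v+2v\Phi_{vv}$. For $t<s$, the Itô drift of $\Phi(h(x+B_t),s-t)$ is therefore

$$\tfrac12\Phi_v\,(\operatorname{tr}\nabla^2h-2m)+\tfrac12\Phi_{vv}\,(\|\nabla h\|^2-4h)\ge0.$$

A bounded local submartingale is a submartingale. Take expectations and let $t\uparrow s$. ∎

Now fix one iteration, with state $(x,s)$ and $H=h(x)>0$. Define

$$\lambda=\min\{m,\log(n+1)\},\qquad a=\frac{m^2s}H,\qquad a_*=\frac\lambda{1500},\qquad w=16ms=\frac{16aH}m.$$

Thus $\gamma=2^{-18}\lambda/m$. Let $Y_i=h(y_i)$ and $H'=\min\{H,Y_0,\dots,Y_n\}$. A success means that $\min_{i\ge1}Y_i<H-w$ or $|Y_0-H|>w$. Let $p$ be the probability of a success, and let $D=\mathbb E[H-H']$.

**Lemma A.2** (Descent for Large Variance). *If $a\ge a_*/2$ and $p\ge1/4$, then $D\ge4\gamma H$.*

Proof: One of the two success events has probability at least $1/8$. If it is the first, then $D\ge w/8=2ms$. If it is the second, then $\mathbb E|Y_0-H|\ge2ms$, while (7) gives $\mathbb E[Y_0-H]\le ms$. Hence

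$$D\ge\mathbb E(H-Y_0)_+=\tfrac12\big(\mathbb E|Y_0-H|-\mathbb E[Y_0-H]\big)\ge ms/2.$$

In both cases, $D\ge aH/(2m)\ge\lambda H/(6000m)\ge4\gamma H$. ∎

**Lemma A.3** (Descent for Small Variance). *If $a\le2a_*$ and $p\le3/4$, then $D\ge4\gamma H$.*

Proof: Let $G=\mathbb E(H-w-Y_1)_+$. Consider the $n$ disjoint events in which a specified one of $Y_1,\dots,Y_n$ is below $H-w$ and the others are not. The others are all at least $H-w$ with probability at least $1-p\ge1/4$. By independence, $D\ge nG/4$. We will show that

$$G\ge\frac{2^{-14}H}{m\sqrt{n+1}}.\tag{8}$$

Since $n/\sqrt{n+1}\ge\log(n+1)$, this gives $D\ge2^{-16}\lambda H/m=4\gamma H$.

*Case 1: $a\ge2^{-14}$.* Put $b=19\sqrt a$. Then $b^2\le722\lambda/1500\le\lambda/2$, and in particular $b\le\sqrt m$. Consider the event

$$-b-1\le\zeta_1\le-b,\qquad\sum_{j=2}^m\zeta_j^2\le2m.$$

By independence and Markov's inequality, its probability is at least

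$$\frac{e^{-(b+1)^2/2}}{2\sqrt{2\pi}}\ge\frac{e^{-b^2}}{14}\ge\frac1{14\sqrt{n+1}}.$$

On this event $\|\zeta\|^2\le6m$, so

$$\|\sqrt H e_1+\sqrt s\zeta\|^2=H+\frac Hm\Big(2\sqrt a\,\zeta_1+\frac{a\|\zeta\|^2}m\Big)\le H-\frac{32aH}m=H-2w.$$

Lemma A.1 with $\varphi(y)=(H-w-y)_+$ gives $G\ge w/(14\sqrt{n+1})$, which implies (8).

*Case 2: $a<2^{-14}$.* Then $w\le H/2$. Take

$$\varphi(y)=\tfrac12\Big(\sqrt{(y-H)^2+w^2}-(y-H)\Big).$$

This function is convex and bounded on $[0,\infty)$, and it satisfies

$$\varphi(H)=w/2,\qquad-1\le\varphi'\le0,\qquad\varphi(y)\le(H-w-y)_++3w/2.$$

For $|y-H|\le w$, we also have $\varphi''(y)\ge1/(6w)$ and $y\ge H/2$. By (6), the drift of $\varphi(h(x+B_t))$ is at least

$$-m+\frac H{6w}\mathbf 1\{|h(x+B_t)-H|\le w\}.$$

Both $\varphi$ and this lower bound are bounded, so we may localize and take expectations. The uniform variance of $y_0$ gives

$$\int_0^s\mathbb P(|h(x+B_t)-H|\le w)\,dt=s\,\mathbb P(|Y_0-H|\le w)\ge s/4.$$

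Therefore $G+3w/2\ge w/2-ms+Hs/(24w)$, that is,

$$G\ge\frac Hm\Big(\frac1{384}-17a\Big)\ge\frac H{1000m}.$$

This also implies (8). ∎

**Proof of Theorem 3.3.** Define the potential $W=H\,M(a/a_*)^\gamma$. Set $W=0$ when $H=0$; the loss then stays minimal. Primes denote values after one iteration. We have $a'=a(s'/s)(H/H')$ when $H'>0$, and $M$ is submultiplicative. Hence

$$\frac{W'}W\le\Big(\frac{H'}H\Big)^{1-\gamma}Z^\gamma,\qquad Z=\frac{M\big((s'/s)\,a/a_*\big)}{M(a/a_*)}\le2.$$

This also holds when $H'=0$.

Suppose first that $D\ge4\gamma H$. We have $u^{1-\gamma}\le\sqrt u\le(1+u)/2$ on $[0,1]$, and $2^\gamma\le1+\gamma$. Thus

$$\mathbb E[W'/W]\le(1+\gamma)(1-2\gamma)\le1-\gamma.$$

Suppose next that $D<4\gamma H$. By Lemmas A.2 and A.3, either $a>2a_*$ and $p<1/4$, or $a<a_*/2$ and $p>3/4$. In both cases $Z=1/2$ with probability at least $3/4$. Since $H'\le H$,

$$\mathbb E[W'/W]\le\tfrac34\,2^{-\gamma}+\tfrac14\,2^\gamma\le1-\tfrac{\log2}2\gamma+\gamma^2\le1-\gamma/4.$$

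Iterating gives $\mathbb E\,h(x_t)\le\mathbb E W_t\le(1-\gamma/4)^tW_0$. Initially,

$$a/a_*=(750m/\lambda)(\tau s_0/g_0),\qquad(750m/\lambda)^\gamma\le\exp(750\cdot2^{-18})\le2.$$

This proves (2). For $s_0=\Delta/\tau$ we have $M(\tau s_0/g_0)^\gamma g_0\le\Delta$, which gives (3). ∎

### A.2 The Rate of ZO-GD

Theorem 3.4 also needs the order (1), which is due to Zhan et al. (2024). Their argument omits the finite-difference error. It also treats the Hessian at an intermediate point as independent of the sampled directions, a difficulty that Akiyama (2026) discusses. We include a proof that avoids both issues.

**Lemma A.4.** *Let $f\in\mathcal F$ with $L\ge\mu$, and let $\bar L=L+(\tau+3L)/n$. ZO-GD with $x_0=0$ and $\eta=1/\bar L$ satisfies*

$$\sqrt{\mathbb E f(x_t)-f^*}\le(1-\mu/\bar L)^{t/2}\sqrt\Delta+C_{d,L}\,t\rho,$$

*where $C_{d,L}$ depends only on $d$ and $L$.*

Proof: First consider a step $x^+$ that uses exact directional derivatives. Let $g=\nabla f(x)$, which we may assume is nonzero, and let $A=\frac1n\sum_i\langle z_i,g/\|g\|\rangle^2$. Given these inner products, $x^+$ has the law of

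$$x-\eta Ag+\eta\|g\|\sqrt{A/n}\;z^\perp,$$

where $z^\perp$ is standard Gaussian on $g^\perp$. The Hessian restricted to $g^\perp$ has trace at most $\tau+L$ everywhere. Apply the argument for (7) within the hyperplane through $x-\eta Ag$, and use smoothness along $g$. This gives

$$\mathbb E[f(x^+)\mid A]\le f(x)-\eta A\|g\|^2+\frac{\eta^2\|g\|^2}2\Big(LA^2+\frac{(\tau+L)A}n\Big).$$

Since $\mathbb EA=1$ and $\mathbb EA^2=1+2/n$, the PL inequality yields

$$\mathbb Ef(x^+)-f^*\le(1-\mu/\bar L)(f(x)-f^*).$$

The actual step differs from $x^+$ by at most $\frac\rho{2n}\sum_i\|z_i\|^3$. Smoothness implies $\|\nabla f\|^2\le2L(f-f^*)$, so $\sqrt{f-f^*}$ is $\sqrt{L/2}$-Lipschitz. Minkowski's inequality and induction finish the proof. ∎

### A.3 Construction of the Hard Functions

The local notation of A.1 and A.2 is not used from here on. The letters $c,C$ denote positive universal constants.

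**Basic functions.** Fix a $C^\infty$ function $\vartheta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0<\vartheta'\le2$ on $(0,1)$. On any Euclidean space, define radial functions $\alpha$ and $q$ by

$$\alpha(w)=1-\vartheta(\|w\|-3),\qquad\nabla q(w)=\vartheta(\|w\|-2)\,w,\qquad q(w)=\tfrac12\|w\|^2\ \text{ for }\|w\|\ge3.$$

Then $\tilde q(w)=q(w)-\frac12\|w\|^2$ is nonnegative and vanishes for $\|w\|\ge3$.

Let $\Psi(y)=10\int_{-\infty}^y\vartheta(2t-1)\,dt$. For $y\ge1$ we have $\Psi(y)=10(y-y_*)$, with a constant $y_*\in(1/2,1)$. Put $\beta=50-10y_*\ge40$. For a unit vector $\xi$, define

$$u_\xi(z)=q(z)-\big(1-\vartheta(\|z\|/100-1)\big)\Psi(\langle z,\xi\rangle),\qquad p_\xi(z)=u_\xi(z)-\tfrac12\|z\|^2.$$

The function $p_\xi$ vanishes for $\|z\|\ge200$. The values, gradients and Hessians (in operator norm) of $\alpha$, $\tilde q$ and $p_\xi$ are bounded by $C$ in every dimension.

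**Lemma A.5.** *Let $y=\langle z,\xi\rangle$.*

*(a) If $y\le1$ and $A,t\ge0$, then $\|A\nabla q(z)-t\xi\|\ge t/2$.*

*(b) If $\|z-10\xi\|\le2$, then $u_\xi(z)+\beta=\frac12\|z-10\xi\|^2$.*

*(c) If $\|z-10\xi\|\ge1$, then $u_\xi(z)+\beta\ge1/2$. If also $\|z\|\ge3$, then $\|\nabla u_\xi(z)\|\ge1$.*

Proof: (a) If $\|z\|\le2$, then $\nabla q(z)=0$. If $y\le0$, take the inner product with $\xi$. Otherwise $0<y\le1$ and $\|z\|>2$, so the component orthogonal to $z$ has norm at least $t\sqrt3/2$.

(b) Here $y\ge1$ and $3\le\|z\|\le100$. Complete the square.

(c) For $y\ge1$ we have $u_\xi(z)+\beta\ge\frac12\|z-10\xi\|^2$. For $y<1$ we have $u_\xi(z)\ge-\Psi(1)\ge-5$. This proves the first claim.

For $3\le\|z\|\le100$, the gradient is $z-\Psi'(y)\xi$. It equals $z$ if $y\le1/2$ and $z-10\xi$ if $y\ge1$. In between, its component orthogonal to $\xi$ has norm at least $\sqrt8$. For $\|z\|\ge100$, use $\|\nabla p_\xi\|\le10+2000\cdot2/100=50$. ∎

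**Trees.** Fix integers $J\ge0$, $N\ge1$ and $k_0,\dots,k_J\ge1$. The variables are split into blocks. There is one block $z\in\mathbb R^{k_J}$ at level $J$, and there are two blocks $w_{j,0},w_{j,1}\in\mathbb R^{k_j}$ at each level $j<J$. Write $w$ for all blocks below level $J$, and $D_j$ for the derivative with respect to the blocks at level $j$.

Take $N$ complete binary trees, numbered $e=0,\dots,N-1$, with leaves at level $0$ and roots at level $J$. The children of a node $v$ are $v0$ and $v1$. Each node $v$ at level $j$ has a unit vector $\xi_v\in\mathbb R^{k_j}$, its *key*. It *reads* a block $w_v$, which is $w_{j,0}$ for a left child, $w_{j,1}$ for a right child, and $z$ for a root. With $y_v=\langle w_v,\xi_v\rangle$, set

$$\psi_v=\alpha(w_v)\vartheta(y_v-\tfrac12),\qquad\phi_v=\alpha(w_v)\vartheta(4y_v-3),\qquad\omega_v=\alpha(w_v)\vartheta\big(\tfrac{y_v+4}8\big).$$

Let $\sigma_j=2^{3j/4}$, $b_0=1$ and $b_j=2(b_{j-1}+\sigma_{j-1})+\sigma_j$. Since $\sum_j\sigma_j2^{-j}<\infty$, we have $b_j\le C2^j$.

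For a leaf, put $T_v=\omega_v$. For $v$ at level $j$, define recursively

$$\begin{aligned}V_v&=\sigma_j\psi_v+\phi_vb_j+(1-\phi_v)T_v,\\ T_v&=V_{v0}+\phi_{v0}V_{v1}+\sigma_j\omega_v\phi_{v0}\phi_{v1}\qquad(j\ge1).\end{aligned}\tag{9}$$

By induction, $0\le T_v\le b_j$ and $0\le V_v\le b_j+\sigma_j$.

These functions are rewards that will be subtracted from the loss. The last term of $T_v$ exposes the key of $v$ once both children have been found. When $\phi_v=1$, the reward of the subtree is replaced by the constant $b_j$, which frees the lower blocks for reuse.

**Lemma A.6.** *For every node $v$ and all levels $i\le i'$, we have $\|D_iT_v\|\le C2^i$ and $\|D_iD_{i'}T_v\|\le C2^i$.*

Proof: The claim is clear for leaves. At level $j\ge1$, expand (9) as

$$T_v=\Gamma_v+\pi_0T_{v0}+\pi_1T_{v1},\qquad\pi_0=1-\phi_{v0},\quad\pi_1=\phi_{v0}(1-\phi_{v1}).$$

The function $\Gamma_v$ depends only on levels $j-1$ and $j$, and its first two derivatives are at most $C2^j$. The weights $\pi_0,\pi_1$ are nonnegative and sum to at most one. They depend only on level $j-1$, and their first two derivatives are at most $C$.

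Let $A_j(i)$ be the supremum of $\|D_iT_v\|$ over nodes at level $j$. It is zero for $j<i$. The product rule gives

$$A_j(i)\le A_{j-1}(i)+C2^j\,\mathbf 1\{j\in\{i,i+1\}\},$$

so $A_j(i)\le C2^i$.

Define $A_j(i,i')$ likewise for second derivatives. A term in which a derivative falls on $\Gamma_v$ or on a weight can occur only for $j\in\{i',i'+1\}$. If $i\ge j-1$, such a term is at most $C2^j\le2C2^i$. If $i<j-1$, it is a derivative of a weight times $D_iT_{v0}$ or $D_iT_{v1}$, so it is at most $C2^i$. Thus

$$A_j(i,i')\le A_{j-1}(i,i')+C2^i\,\mathbf 1\{j\in\{i',i'+1\}\}.$$

Summing over $j$ proves the claim. ∎

**The loss.** Write $\xi_e$ and $T_e$ for the key and the reward of the root of tree $e$. Choose a universal $K\ge1$ such that $\|D_jT_e\|\le K2^j$ for all $j$. Define

$$Q(w)=\frac K2\sum_{j<J}\sum_{i=0}^12^j\|w_{j,i}\|^2,\qquad P_e(z,w)=\alpha(z)\Big(K\sum_{j<J}\sum_{i=0}^12^j\tilde q(w_{j,i})-T_e(z,w)\Big).$$

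Next choose a universal $K'\ge2$ such that $B=K'2^J$ satisfies $|P_e|\le B/4$ and $\|\nabla_zP_e\|\le B/4$. Let

$$r=1/200,\qquad z_0=z,\qquad z_{e+1}=(z_e-10\xi_e)/r,$$

and define

$$F(z,w)=\frac B2\|z\|^2+Q(w)+\sum_{e<N}r^{2e}\Big[B\big(p_{\xi_e}(z_e)+\beta\big)+P_e(z_e,w/r^e)\Big].\tag{10}$$

Finally, let $f(x)=F(z,w)$, where $x$ is obtained by multiplying each block at level $j$ by $\sigma_j$. The *stage* of $x$ is the least $e<N$ with $\|z_e-10\xi_e\|>1$, or $N$ if there is no such $e$.

**Lemma A.7.** *There is a universal $C_1\ge1$ such that the following hold for all keys.*

*(a) $f^*=0$ and $f(0)\le C_12^J$. Every point of stage less than $N$ has $f(x)\ge2^{J-1}r^{2(N-1)}$.*

*(b) $-\Lambda_0\preceq\nabla^2f\preceq\Lambda_0$, where $\Lambda_0$ is diagonal and equals $C_12^{-j/4}$ on level $j$.*

*(c) $f$ is $(2^{-J}/C_1)$-PL.*

Proof: Consider a point of stage $e$. For $e'>e$, induction gives $\|z_{e'}\|>200$, so $p_{\xi_{e'}}$ and $P_{e'}$ vanish nearby. For $e'<e$ we have $\|z_{e'}\|\ge9$, so $P_{e'}$ vanishes nearby, and Lemma A.5(b) gives

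$$\tfrac12\|z_{e'}\|^2+p_{\xi_{e'}}(z_{e'})+\beta=\tfrac{r^2}2\|z_{e'+1}\|^2.$$

Hence (10) telescopes. Near a point of stage $N$, we have $F=\frac B2r^{2N}\|z_N\|^2+Q(w)$. Near a point of stage $e<N$, we have $F=r^{2e}F_e(z_e,w/r^e)$, where

$$F_e(z,w)=B\big(u_{\xi_e}(z)+\beta_e\big)+Q(w)+P_e(z,w)\tag{11}$$

and $\beta_e\in[\beta,2\beta]$ is a constant.

(a) At a point of stage $e<N$, Lemma A.5(c) gives $F_e\ge B/4\ge2^{J-1}$. At stage $N$, $F$ is nonnegative. The point with $z_N=0$ and $w=0$ has stage $N$ and value zero. The origin has stage $0$ and value at most $CB$.

(b) The rescaling by $r^e$ leaves second derivatives unchanged. By (11) and Lemma A.6,

$$\|D_iD_{i'}F\|\le C2^{\min(i,i')}\le C2^{(i+i')/2}.$$

The same holds at stage $N$. Divide by $\sigma_i\sigma_{i'}$. For a vector $y$ with level components $y_j$, the Cauchy–Schwarz inequality then gives

$$|y^\top\nabla^2f\,y|\le C\Big(\sum_j2^{-j/4}\|y_j\|\Big)^2\le C\sum_j2^{-j/4}\|y_j\|^2.$$

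(c) At stage $N$, $f$ agrees locally with a quadratic of minimum zero whose eigenvalues are at least $2^{-J/2}$. The claim follows there.

The PL inequality is invariant under the rescaling by $r^e$. It therefore remains to prove that $F_e\le C2^J\mathcal G^2$ whenever $\|z-10\xi_e\|>1$, where

$$\mathcal G^2=\sum_j\sigma_j^{-2}\|D_jF_e\|^2.$$

*Step 1: $\mathcal G\ge c$.* If $\|z\|\ge3$, Lemma A.5(c) gives $\|\nabla_zF_e\|\ge3B/4\ge\sigma_J$. So assume $\|z\|<3$. Then, locally,

$$F_e=B(u_{\xi_e}(z)+\beta_e)+K\sum_{j,i}2^jq(w_{j,i})-T_e.$$

If some $\|w_{j,i}\|\ge3$, the gradient in that block has norm at least $3K2^j-K2^j\ge\sigma_j$. So assume that all blocks have norm less than $3$. All factors $\alpha$ then equal one nearby.

Call a node $v$ *low* if $y_v<3/4$, *middle* if $3/4\le y_v\le1$, and *high* if $y_v>1$. Locally, $\phi_v=0$ at low nodes and $\phi_v=1$ at high nodes. Walk down from the root as follows. Stop if the current node is a leaf or has two high children. Otherwise move to its first child that is not high, and stop if that child is middle.

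When the walk moves from $v$ to a low child $v'$, (9) shows that $T_v-T_{v'}$ locally depends only on the blocks at the level of $v'$.

Suppose the walk stops at a non-root node $v'$, with level $j$ and parent $v$. By the preceding observation, $\nabla_{w_{v'}}T_e=\nabla_{w_{v'}}T_v$. If $v'=v1$, then $\phi_{v0}=1$ nearby. Since $T_{v'}\le b_j$ and $V_{v1}\ge0$, increasing $\phi_{v'}$ cannot decrease $T_v$. Differentiating (9) therefore gives $\nabla_{w_{v'}}T_e=t\,\xi_{v'}$ with

$$t\ge\sigma_j\vartheta'(y_{v'}-\tfrac12)+\frac{\sigma_j}8(1-\phi_{v'})\,\vartheta'\big(\tfrac{y_{v'}+4}8\big)\,\phi_{v'0}\phi_{v'1}.$$

For a leaf, the product $\phi_{v'0}\phi_{v'1}$ is read as one. If $v'$ is middle, the first term is at least $c\sigma_j$. Otherwise $v'$ is low and $\phi_{v'0}\phi_{v'1}=1$. Since $|y_{v'}|<3$, the second term is then at least $c\sigma_j$. In both cases $y_{v'}\le1$, so Lemma A.5(a) gives $\|\nabla_{w_{v'}}F_e\|\ge c\sigma_j$.

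Suppose instead that the walk stops at the root. With $y=\langle z,\xi_e\rangle$, we have

$$\nabla_zF_e=B\nabla q(z)-(B\Psi'(y)+t)\xi_e,\qquad t\ge c\sigma_J.$$

If $y\le1$, apply Lemma A.5(a). If $y>1$, the norm is at least $10B-3B$. This completes Step 1.

*Step 2: the value of $F_e$.* Let $\chi$ be any block, and let $j$ be its level. The gradient $\nabla_\chi F_e$ equals $K2^j\chi$, or $Bz$ for the root block, plus a vector of norm at most $C2^j$. Hence

$$2^j\|\chi\|^2\le C2^j+C2^{-j}\|\nabla_\chi F_e\|^2.$$

By (11), $F_e\le C\sum_\chi2^j(1+\|\chi\|^2)$. Since $2^{-j}=2^{j/2}\sigma_j^{-2}$, Step 1 yields

$$F_e\le C2^J+C2^{J/2}\mathcal G^2\le C2^J\mathcal G^2.\qquad∎$$

### A.4 Proof of Theorem 3.4

Order the nodes tree by tree, and within each tree in post-order: left subtree, right subtree, then the node itself.

A point *hits* a node $v$ of tree $e$ if the block read by $v$, evaluated at $(z_e,w/r^e)$, has norm at most $200$ and inner product at least $1/2$ with $\xi_v$. This block is determined by the point and the root keys of earlier trees.

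**Lemma A.8** (Locality). *Suppose $x$ hits neither $v$ nor any ancestor of $v$. Then $x$ has stage less than $N$. Near $x$, the function $f$ is given by an expression, determined by $v$, that involves only the keys up to and including $v$.*

Proof: Let $e$ be the tree of $v$. Its root is not hit, so $\|z_e-10\xi_e\|>1$ and the stage is at most $e$. The terms of (10) after $e$ are constant near $x$, and $p_{\xi_e}(z_e)=\tilde q(z_e)$ near $x$. The terms before $e$ involve only earlier keys.

It remains to examine $T_e$. Let $v'$ be a non-root node on the path from the root to $v$, and let $\bar v$ be its parent. Near $x$ we have $\psi_{v'}=\phi_{v'}=0$. By (9), $T_{\bar v}=T_{v'}$ if $v'$ is the left child, and $T_{\bar v}=V_{\bar v0}+\phi_{\bar v0}T_{v'}$ if it is the right child. In the second case, the whole subtree of $\bar v0$ precedes $v$. Finally, $T_v$ involves only $v$ and its descendants. ∎

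In the next two lemmas, the keys are independent and uniform on their spheres. We condition on the random bits of the algorithm. If it stops, we let it continue with dummy queries.

**Lemma A.9** (Rounds). *Let $k_j=\lceil2\cdot400^2\log(128\,n\,4^j)\rceil$. For any algorithm with a local oracle, with probability at least $7/8$, no point of stage $N$ is queried in the first $N2^J/2$ rounds.*

Proof: For a uniform unit vector $\xi\in\mathbb R^k$, the standard spherical cap bound is $\mathbb P(\langle e_1,\xi\rangle\ge t)\le e^{-kt^2/2}$. So a block chosen independently of a key at level $j$ produces a hit with probability at most $4^{-j}/(128n)$.

We simulate the algorithm in phases, revealing the keys in order. In each phase, let $v$ be the first unrevealed node. Test the pending batch for hits on $v$ and on its ancestors.

- If there is no hit, reveal $\xi_v$ and answer the batch using the expression of Lemma A.8.
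- Otherwise, call the highest node that was hit *lucky*. Reveal all keys up to and including that node, and leave the batch pending.

The simulation ends when all keys are revealed. Every answer is correct, and every answered point has stage less than $N$.

Fix a node $v'$ at level $j$. It is tested only while the first unrevealed node lies in its subtree. Each phase reveals at least one key, so there are at most $n2^{j+1}$ tests on $v'$.

Consider the modified simulation in which every test on $v'$ is declared a miss. The blocks tested against $v'$ in that simulation are independent of $\xi_{v'}$, because all answers use only revealed keys. The two simulations agree until the first hit on $v'$. By a union bound, $v'$ is lucky with probability at most $2^{j+1}4^{-j}/128$.

A phase in which $v'$ is lucky reveals only keys in its subtree, so it reveals fewer than $2^{j+1}$ keys. Level $j$ has $N2^{J-j}$ nodes. The expected number of keys revealed in lucky phases is therefore at most

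$$\sum_{j=0}^JN2^{J-j}\cdot2^{j+1}\cdot\frac{2^{j+1}4^{-j}}{128}\le\frac{N2^J}{16}.$$

By Markov's inequality, this number is at most $N2^J/2$ with probability at least $7/8$. There are at least $N2^J$ keys, and every other phase reveals one key and answers one batch. ∎

**Lemma A.10** (Function Values). *Let $J=0$, $k_0=k$ and $\nu=\lfloor k/(16\cdot400^2)\rfloor\ge1$. For any algorithm that uses function values, with probability at least $7/8$, none of its first $N\nu/2$ queries has stage $N$.*

Proof: Each tree is now a single root. Process the queries one at a time, in phases $e=0,\dots,N-1$. In phase $e$, reveal $\langle z_e,\xi_e\rangle$ for each query. If the query does not hit root $e$, its stage is less than $N$. By the proof of Lemma A.8 and the formula for $\omega_v$, its value is then determined by this inner product and the earlier keys, so we answer it.

End the phase after $\nu$ answers or at the first hit, and reveal $\xi_e$. A query that hits remains pending.

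Condition on the history before phase $e$. Orthonormalize the successive vectors $z_e$ of the phase, adding orthogonal directions at the end if necessary, to obtain $\nu$ directions. Each direction depends on $\xi_e$ only through its inner products with the previous ones. By rotation invariance, these $\nu$ inner products have the law of the first $\nu$ coordinates of a uniform unit vector. Their expected sum of squares is $\nu/k$.

A hit forces this sum to be at least $400^{-2}$. So the phase ends with a hit with probability at most $1/16$. By Markov's inequality, with probability at least $7/8$, at least $N/2$ phases answer $\nu$ queries each. ∎

**Proof of Theorem 3.4.** Write $\ell=\log(n+1)$.

*Upper bounds.* Run ZOS, or ZO-GD with a sufficiently small $\rho$, until the expected error is at most $\epsilon/3$. Then query the last iterate. Theorem 3.3, Lemma A.4 and Markov's inequality give the two terms of the minimum in (4). For (5), use ZOS or gradient descent, which contracts the error by $1-\mu/L$ per round.

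*Scaling.* For the function $f$ of Lemma A.7, define

$$\hat f(x)=\theta\varrho^2f(x/\varrho),\qquad\theta=C_1\mu2^J,$$

and choose $\varrho>0$ so that $\theta\varrho^2C_12^J=\Delta$. Then $\hat f$ is $\mu$-PL, $\hat f^*=0$ and $\hat f(0)\le\Delta$. Its Hessian lies between $-\Lambda$ and $\Lambda$, where $\Lambda=\theta\Lambda_0$.

Every point of stage less than $N$ has value at least $\Delta r^{2(N-1)}/(2C_1)$. Let $N$ be the largest integer for which this exceeds $\epsilon$. If $C_0$ is large enough, then $N\ge1$ and $N\ge c\log(\Delta/\epsilon)$. Every $\epsilon$-optimal point now has stage $N$.

*First lower bound.* Take the dimensions of Lemma A.9. They satisfy $k_j\le C(\ell+j)$, so $\sum_jk_j2^{-j/4}\le C\ell$. Hence

$$\|\Lambda\|\le C\mu2^J,\qquad\operatorname{tr}\Lambda\le C\mu2^J\ell.$$

If $C_0$ is large enough, we can choose $J\ge0$ such that $\|\Lambda\|\le L$, $\operatorname{tr}\Lambda\le\tau$ and $2^J\ge c\min\{L/\mu,\ \tau/(\mu\ell)\}$. Then $\hat f\in\mathcal F$ for all keys.

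By Lemma A.9 and averaging, every algorithm has a choice of keys on which it succeeds within $N2^J/2$ rounds with probability at most $1/8$. Therefore

$$R_n\ge R_n^{\rm loc}\ge c\min\Big\{\frac L\mu,\frac\tau{\mu\ell}\Big\}\log\frac\Delta\epsilon.\tag{12}$$

This proves (5).

*Second lower bound.* Take $J=0$ and $k=\lfloor\tau/(C_1^2\mu)\rfloor$. Then $\Lambda=C_1^2\mu I_k$. If $C_0$ is large enough, then $\hat f\in\mathcal F$, $\nu\ge1$ and $\nu\ge c\tau/\mu$. A round contains at most $n$ queries, so Lemma A.10 gives

$$R_n\ge c\,\frac\tau{\mu n}\log\frac\Delta\epsilon.\tag{13}$$

Finally,

$$\min\Big\{\frac L\mu,\frac\tau{\mu\ell}\Big\}+\frac\tau{\mu n}\ \ge\ \frac L\mu\min\Big\{1+\frac{D_e}n,\ \frac{D_e}\ell\Big\}.$$

Averaging (12) and (13) proves the lower bound in (4). ∎
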